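# A SHORT PROOF OF LEARNABILITY FROM AMBIGUOUS LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner sees inputs together with sets of at most $\ell$ labels containing the correct one, and must cover the correct label of a new input with a list of at most $L\ge\ell$ labels. The main theorem of *On Learning with Ambiguous Labels* bounds the sample complexity of this task by the reference-deletion dimension. We give a short proof for all widths and all countable label spaces, with slightly smaller logarithmic factors. The proof fixes a prior, records the corrections needed by an exact-label predictor, and charges the learner's mistakes to the entropy of that record.

## 1 INTRODUCTION

How much must a learner with ambiguous labels be told in order to recover the exact ones? If exact labels are easy to predict from earlier exact labels, it needs only a record of corrections to those predictions. Each correction is cheap, even over an infinite alphabet, because it can point into an observed set of size at most $\ell$. The learner never receives this record. We show, however, that apart from a small exceptional set, each of its mistakes reveals a fixed amount of information about the record. It therefore makes few mistakes.

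### 1.1 MAIN RESULTS

We reprove the main upper bound of Anonymous (2026, Theorem 3.1). For a class of deletion dimension $D\ge1$, our Theorem 3.1 gives error $\epsilon$ and failure probability $\delta$ from

$$
O_\ell\!\left(\frac{D\epsilon^{-\ell}\log^2(1/\epsilon)}{\log(1+L/\ell)}+\frac{D\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\right)
$$

observations, uniformly in $L\ge\ell$. The original statement has the larger factor $\log^2(eD/\epsilon)$ in both terms involving $D$, so it follows in full. We do not revisit that paper's lower bounds or its theorem for corrupted observations.

The original proof builds a compression scheme, enumerates its decoders on a seed sample, proves a finite-population bound for them, removes shattered blocks, completes partial classes, and runs a multiplicative-weights game. Three short lemmas replace these six steps. Beyond textbook facts, we use only the bound of one-inclusion density by DS dimension. That bound also underlies the exact-label learner imported by the original proof, and we prove it in Appendix A.

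### 1.2 RELATED WORK

The model and dimension are those of Anonymous (2026). We retain three of that paper's ideas: the comparison with list dimension (its Lemma A.1, reproved in our Lemma 4.1(a)), the use of random references (its Lemma B.2), and rounding from a smaller fractional width. There, random references control prediction on a shattered block. Here they bound the density of the whole class wherever the prior is uncertain.

The DS dimension is due to Amit Daniely and Shai Shalev-Shwartz (Daniely & Shalev-Shwartz, 2014), and its list version to Moses Charikar and Chirag Pabbaraju (Charikar & Pabbaraju, 2023). Pabbaraju (2026) proved the density bound from a spanning lemma of Steve Hanneke, Qinglin Meng, Shay Moran, and Amirreza Shaeiri (Hanneke et al., 2026b). Passing from density to prediction is classical (Haussler et al., 1994b; Haussler, 1995), and lists were used to handle infinite alphabets by Brukhim et al. (2022).

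Describing a target by a predictor's mistakes is a standard device (Ben-David et al., 2009), also present in the original completion argument. Charging Bayesian errors to information appears in Haussler et al. (1994a) and Russo & Van Roy (2016), and is combined with minimax duality in Lattimore & Szepesvári (2019). Our confidence step is the martingale argument of Ishaq Aden-Ali, Yeshwanth Cherapanamjeri, Abhishek Shetty, and Nikita Zhivotovskiy (Aden-Ali et al., 2023), a form of which the original proof also uses.

**Demonstrations.** Joshi et al. (2026) learn finite reward classes from correct demonstrations. Steve Hanneke, Farnam Mansouri, Alireza F. Pour, Amirreza Shaeiri, and Kun Wang (Hanneke et al., 2026a) treat infinite classes with at most $\ell$ correct answers per input. They too reduce partial feedback to full feedback, and they obtain the same accuracy dependence $\epsilon^{-\ell}\log^2(1/\epsilon)$ for a different dimension. Their theorem does not apply directly here, since the number of lists containing a given label grows with the alphabet.

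Section 2 gives the definitions, Section 3 states the theorem, and Section 4 proves it.

## 2 THE MODEL AND THE DIMENSIONS

Let $X,Y$ be nonempty countable sets, let $H\subseteq Y^X$ be nonempty, and fix integers $2\le\ell\le L$. A *bag* is a nonempty set of at most $\ell$ labels. The learner receives iid pairs $(x,B)$ from an unknown law that is *clean* for an unknown $h\in H$, meaning that $h(x)\in B$ almost surely. It outputs a function $M:X\to2^Y$ with $|M(x)|\le L$, whose risk is $R_h(M)=\Pr\{h(x)\notin M(x)\}$. We write $m_H^{(\ell,L)}(\epsilon,\delta)$ for the least sample size at which some learner has $\Pr\{R_h(M)>\epsilon\}\le\delta$ for all targets and clean laws.

Let $I$ be a finite index set and $W\subseteq Y^I$ a finite set. The *$i$-fibres* of $W$ are its equivalence classes under agreement outside coordinate $i$. Call $W$ a *$k$-witness* if it is nonempty and every fibre, in every direction, has more than $k$ members. The dimension $d_{k\mathrm{DS}}(W)$ is the largest size of a set $J\subseteq I$ on which the projection of $W$ contains a $k$-witness, or zero if there is none.

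A *trace* on inputs $(x_i)_{i\in I}$ is a vector $(h(x_i))_{i\in I}$ with $h\in H$. Given references $F=(f_1,\dots,f_{\ell-1})\in H^{\ell-1}$, a label $y$ *survives* $F$ at $x$ if $f_1(x),\dots,f_{\ell-1}(x),y$ are pairwise distinct. The *deletion dimension* $\Delta_\ell(H)$ is the supremum of $|I|$ over all $F$, all inputs, and all $1$-witnesses of traces whose entries all survive $F$. We allow repeated inputs throughout. This does not change the dimension, because a witness of traces cannot use one input twice.

Finally, put

$$
e_k(W)=\sum_{i\in I}\ \sum_{T\text{ an }i\text{-fibre of }W}(|T|-k)_+ .
$$

The ratio $e_k(W)/|W|$ is the one-inclusion density of $W$ for lists of size $k$.

**Theorem 2.1** (Pabbaraju, 2026, Theorem 1). *For every finite $W\subseteq Y^I$ and integer $k\ge1$, we have $e_k(W)\le d_{k\mathrm{DS}}(W)\,|W|$.*

Logarithms and entropies are to base $e$.

## 3 LEARNING AT EVERY OUTPUT WIDTH

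**Theorem 3.1** (Clean upper bound). *Let $2\le\ell\le L$, $1\le D=\Delta_\ell(H)<\infty$, and $0<\epsilon,\delta<1/4$. Then*

$$
m_H^{(\ell,L)}(\epsilon,\delta)\le C_\ell\left[\frac{D\epsilon^{-\ell}\log^2(1/\epsilon)}{\log(1+L/\ell)}+\frac{D\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\right],\tag{1}
$$

*where $C_\ell$ depends on $\ell$ alone. When $D=0$, the sample complexity is zero.*

### 3.1 THE ARGUMENT UNDER A PRIOR

Minimax duality lets us assume that the target and bags come from a known prior. Take $\alpha$ of order $\epsilon$. At an input where $\ell$ labels carry all but $\alpha$ of the prior mass, no data are needed. At every other input, any two labels survive random references with probability at least $\alpha^{\ell-1}$. On those inputs the class consequently has density at most $K=D\alpha^{1-\ell}$.

An exact-label predictor then needs about $K\log(1/\alpha)$ corrections, whose record has entropy about $K\log^2(1/\alpha)$. The bag learner lists the labels most likely to occur in the next bag. If it misses a label that the record would have foretold, it gains information of order $\log(1+L/\ell)$ about the record. Dividing the entropy by this gain bounds such misses and gives the first term of (1).

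## 4 PROOF OF THE UPPER BOUND

If $\ell+1$ labels are realized at one input, then using $\ell-1$ of them as references leaves two survivors, so $D\ge1$. Thus for $D=0$ the list $\{h(x):h\in H\}$ has size at most $\ell$ and zero risk. Assume $D\ge1$ and set

$$
b=\max\{\ell,\lfloor L/2\rfloor\},\qquad \lambda=\log\frac{b+1}{\ell},\qquad \alpha=\frac{\epsilon}{33\ell^2},\qquad \Lambda=\log\frac1{\alpha^2},
$$

$$
N=\left\lceil\frac{D\Lambda^2}{\lambda\alpha^{\ell}}+\frac{D\Lambda+\log(1/\delta)}{\alpha}\right\rceil .\tag{2}
$$

We have $\lambda\ge\log(1+1/\ell)\ge1/(\ell+1)$. Since $\ell+L\le3(b+1)$, also $\log(1+L/\ell)\le\lambda+\log3\le3\ell\lambda$. Hence $2N$ is within the bound (1), and it suffices to learn from $2N$ observations.

### 4.1 DENSITY ON UNCERTAIN INPUTS

Let $\pi$ be a finitely supported distribution on $H$. Call $x$ *uncertain* if $\Pr_{f\sim\pi}\{f(x)\notin A\}>\alpha$ for every set $A$ of at most $\ell$ labels.

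**Lemma 4.1.** *Let $W$ be a finite set of traces on $(x_i)_{i\in I}$.*

*(a) We have $e_\ell(W)\le D|W|$.*

*(b) If every $x_i$ is uncertain, then $e_1(W)\le D\alpha^{1-\ell}|W|$.*

*Proof.* (a) By Theorem 2.1, it is enough to show that an $\ell$-witness $V$ of traces has at most $D$ coordinates. If at most $\ell-1$ labels are forbidden at each coordinate, some member of $V$ avoids them all: start anywhere and repair one coordinate at a time by moving within a fibre. We can therefore choose, one after another, $\ell-1$ members of $V$ that differ pairwise at every coordinate. Use hypotheses realizing them as references. The members of $V$ that avoid all reference labels form a nonempty set, by the same repair argument. Each fibre of this set is a fibre of $V$ with at most $\ell-1$ members removed. The set is thus a $1$-witness with surviving entries, and has at most $D$ coordinates.

(b) Draw the references independently from $\pi$. Any two given labels both survive at $x_i$ with probability at least $\alpha^{\ell-1}$. Indeed, each reference must avoid these two labels and the values of the earlier references, which are at most $\ell$ labels in all.

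Partition $W$ into *cells*, putting $w$ and $w'$ together if at every coordinate their entries are equal or both survive. Within a cell $C$, each coordinate is constant or takes only surviving labels. A witness has no constant coordinate, so $d_{1\mathrm{DS}}(C)\le D$. Theorem 2.1 gives $\sum_Ce_1(C)\le D|W|$.

Fix in advance a base point in each fibre $T$ of $W$. The members of $T$ in the base point's cell form a fibre of that cell, of expected size at least $1+\alpha^{\ell-1}(|T|-1)$. Summing over all directions and fibres,

$$
\alpha^{\ell-1}e_1(W)\le\mathbb E\sum_Ce_1(C)\le D|W|.\qquad\square
$$

### 4.2 PREDICTION FROM EXACT LABELS

For a random label $y$ and an observation $U$, both finitely supported, define the Bayes error

$$
\operatorname{err}_k(y\mid U)=\min_M\Pr\{y\notin M(U)\},
$$

where $M$ ranges over maps to sets of at most $k$ labels. Observing more cannot increase this error.

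**Lemma 4.2.** *Let $(y_i)_{i\in R}$ be a finitely supported random vector with $|R|\le n$. Suppose $e_k(W)\le d|W|$ for every $I\subseteq R$ and every subset $W$ of the support of $y_I$. Then, averaging over all orders $\prec$ of $R$,*

$$
\mathbb E_\prec\sum_{i\in R}\operatorname{err}_k(y_i\mid y_{\prec i})\le\alpha^2n+d\Lambda .
$$

*Proof.* Fix $I\subseteq R$ and let $W_u=\{w:\Pr(y_I=w)>u\}$. The best list for $y_i$ given $y_{I\setminus i}$ keeps the $k$ heaviest members of each $i$-fibre $T$ of the support. The mass it loses in $T$ is $\int_0^1(|T\cap W_u|-k)_+\,du$. Hence

$$
\sum_{i\in I}\operatorname{err}_k(y_i\mid y_{I\setminus i})=\int_0^1e_k(W_u)\,du\le d\int_0^1|W_u|\,du=d .
$$

Given the set $I$ of the first $t$ indices in a random order, the $t$-th index is uniform in $I$. Its average error is therefore at most $\min\{1,d/t\}$. The total is at most $\int_0^n\min\{1,d/t\}\,dt$, and splitting this integral at $\alpha^2n$ gives the claim. $\square$

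### 4.3 TRANSFER FROM EXACT LABELS TO BAGS

The next lemma is the central step. It makes no reference to a hypothesis class.

**Lemma 4.3.** *Let $(y_t,B_t)_{t=1}^r$ be a finitely supported random sequence of labels and bags with $y_t\in B_t$. Put $E_k=\sum_t\operatorname{err}_k(y_t\mid y_{<t})$. Then*

$$
\sum_{t=1}^r\operatorname{err}_b(y_t\mid B_{<t})\le E_\ell+\frac{\Lambda E_1+2\ell\alpha^2r}{\lambda}.
$$

*Proof.* Let $g_t$ be the best single guess for $y_t$ given $y_{<t}$, and let $A_t$ be the best list of at most $\ell$ labels. Fix an order on $Y$. Define the record $z=(z_1,\dots,z_r)$ by the first case that applies:

$$
z_t=\begin{cases}0,&y_t=g_t,\\ j,&y_t\text{ is the }j\text{-th member of }A_t,\\ \ell+j,&y_t\text{ is the }j\text{-th member of }B_t.\end{cases}
$$

By induction, $(z,B_{<t})$ determines $y_{<t}$. When $z_t\le\ell$, it determines $y_t$ as well. Moreover,

$$
\sum_t\Pr\{z_t\ne0\}=E_1,\qquad\sum_t\Pr\{z_t>\ell\}\le E_\ell .\tag{3}
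$$

The entropy of $z_t$ is at most its cross-entropy against the distribution on $\{0,\dots,2\ell\}$ proportional to $(1,\alpha^2,\dots,\alpha^2)$. Thus

$$
\operatorname{Ent}(z)\le\sum_t\Big[\Lambda\Pr\{z_t\ne0\}+\log(1+2\ell\alpha^2)\Big]\le\Lambda E_1+2\ell\alpha^2r .\tag{4}
$$

Let $M_t$ consist of the $b$ labels $y$ with the largest values of $\Pr\{y\in B_t\mid B_{<t}\}$, or all labels if there are fewer. These probabilities sum to at most $\ell$. For a label outside $M_t$, the probability is therefore at most $\ell/(b+1)=e^{-\lambda}$.

Consider a value of $(z,B_{<t})$ for which $z_t\le\ell$ and the resulting value $y$ of $y_t$ lies outside $M_t$. The event $\{y\in B_t\}$ has probability one given $(z,B_{<t})$, and probability at most $e^{-\lambda}$ given $B_{<t}$ alone. The relative entropy of the first conditional law of $B_t$ with respect to the second is then at least $\lambda$. For all other values of $(z,B_{<t})$ it is nonnegative. Its average is the conditional mutual information of $z$ and $B_t$ given $B_{<t}$, so

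$$
\lambda\Pr\{z_t\le\ell,\ y_t\notin M_t\}\le\operatorname{Ent}(z\mid B_{<t})-\operatorname{Ent}(z\mid B_{\le t}).
$$

The right sides telescope to at most $\operatorname{Ent}(z)$. With (3), this gives $\sum_t\Pr\{y_t\notin M_t\}\le E_\ell+\operatorname{Ent}(z)/\lambda$. Now apply (4). $\square$

### 4.4 MINIMAX, CONFIDENCE AND ROUNDING

A *fractional list* is a vector $p\in[0,1]^Y$ with $\sum_yp_y\le b$, and its loss on label $y$ is $1-p_y$. Fractional lists form a convex set that is compact in the product topology. A subscript $-i$ means that position $i$ is omitted.

**Proposition 4.4.** *For each $n\ge N$, there is a rule $p^{(n)}$ mapping $n-1$ observations and a query input to a fractional list, symmetric in the observations, such that*

$$
\frac1n\sum_{i=1}^n\Big(1-p^{(n)}_{h(x_i)}(S_{-i};x_i)\Big)\le\beta:=5\ell\alpha\tag{5}
$$

*for every $h\in H$ and every sample $S=(x_i,B_i)_{i=1}^n$ with $h(x_i)\in B_i$ for all $i$.*

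*Proof.* Fix $x_1,\dots,x_n$, and call $(h,B_1,\dots,B_n)$ a *state* if $h(x_i)\in B_i$ for all $i$. Take any finitely supported prior on states and put $y_i=h(x_i)$. Let $R$ index the inputs that are uncertain for the law of $h$. Each $i\notin R$ has $\operatorname{err}_b(y_i\mid B_{-i})\le\alpha$.

On $R$, we bound $\operatorname{err}_b(y_i\mid B_{-i})$ by $\operatorname{err}_b(y_i\mid B_{\prec i})$, apply Lemma 4.3, and average over the orders $\prec$ of $R$. By Lemmas 4.1 and 4.2, the averages of $E_\ell$ and $E_1$ are at most $\alpha^2n+D\Lambda$ and $\alpha^2n+D\alpha^{1-\ell}\Lambda$. Therefore

$$
\frac1n\sum_{i=1}^n\operatorname{err}_b(y_i\mid B_{-i})\le\alpha+\alpha^2+\frac{(\Lambda+2\ell)\alpha^2}{\lambda}+\frac1n\left(D\Lambda+\frac{D\alpha^{1-\ell}\Lambda^2}{\lambda}\right).
$$

The last term is at most $\alpha$ by (2). Since $\Lambda\alpha\le1$, $2\ell\alpha\le1$, and $1/\lambda\le\ell+1$, the whole expression is at most $(2\ell+5)\alpha\le\beta$.

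A *strategy* assigns a fractional list to each pair $(i,B_{-i})$. For a finite family of states, only finitely many such pairs and labels matter. The finite minimax theorem then gives a mixture of list-valued strategies with average loss at most $\beta$ on each of these states, and its inclusion probabilities form a strategy. Each state imposes a closed condition on the compact space of strategies, so one strategy works for all states.

Fix such a strategy for every input tuple. Given $n-1$ observations and a query, arrange these $n$ items in each of the $n!$ orders, apply the corresponding strategy at the query's position, and average the resulting fractional lists. This rule is symmetric. Its left side in (5) is the mean of the strategies' losses over all reorderings of $S$, each of which is at most $\beta$. $\square$

*Proof of Theorem 3.1.* Draw $2N$ clean observations $S=(x_t,B_t)_{t\le2N}$. The sample space is countable, so all rules are measurable. For $N<t\le2N$, let

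$$
G_t=1-p^{(t)}_{h(x_t)}(S_{<t};x_t),\qquad v_t=\mathbb E[G_t\mid S_{<t}].
$$

All sums below run over these $t$.

Condition on the multiset of the first $t$ observations and on the sequence of later ones. By symmetry this fixes $G_{t+1},\dots,G_{2N}$, while (5) bounds the conditional mean of $G_t$ by $\beta$. Using $e^g\le1+2g$ on $[0,1]$ for $t=N+1,\dots,2N$ in turn gives

$$
\mathbb E\,e^{\sum G_t}\le e^{2\beta N}.
$$

Conditioning on $S_{<t}$ instead, and using $e^{-g}\le1-g/2$ on $[0,1]$, gives

$$
\mathbb E\,e^{\sum(v_t/2-G_t)}\le1 .
$$

By Cauchy–Schwarz, $\mathbb E\,e^{\sum v_t/4}\le e^{\beta N}$. Markov's inequality now shows that, with probability at least $1-\delta$,

$$
\frac1N\sum v_t\le4\beta+\frac{4\log(1/\delta)}N\le22\ell\alpha .\tag{6}
$$

The left side is the population loss of the averaged rule $\bar p(x)=\frac1N\sum p^{(t)}(S_{<t};x)$.

Return $M(x)=\{y:\bar p_y(x)>b/(L+1)\}$. This set has at most $L$ members because $\bar p(x)$ has mass at most $b$. Since $b/(L+1)\le\ell/(\ell+1)$, every omitted label has fractional loss at least $1/(\ell+1)$. On the event (6), therefore,

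$$
R_h(M)\le22\ell(\ell+1)\alpha\le33\ell^2\alpha=\epsilon .\qquad\square
$$

## AI-USE STATEMENT

This paper, including its proofs, was produced by an AI system.

## REPRODUCIBILITY STATEMENT

Section 4 and Appendix A contain the entire proof. No lemma of Anonymous (2026) is assumed.

## A PROOF OF THE DENSITY BOUND

The spanning claim below is that of Hanneke et al. (2026b), which we prove by duality in place of their induction. The count that follows it is from Pabbaraju (2026).

*Proof of Theorem 2.1.* Identify the labels with distinct real numbers and put $d=d_{k\mathrm{DS}}(W)$. Call a monomial $w^a=\prod_iw_i^{a_i}$ *heavy at $i$* if $a_i\ge k$. We claim that the monomials heavy at no more than $d$ coordinates span $\mathbb R^W$.

Let $0\ne\phi\in\mathbb R^W$. By interpolation, some monomial $w^a$ is not orthogonal to $\phi$. Choose one whose set $J$ of heavy coordinates is smallest. The claim follows if $|J|\le d$. On the projection of $W$ to $J$, define

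$$
\psi(u)=\sum_{w\in W:\,w_J=u}\phi(w)\prod_{j\notin J}w_j^{a_j}.
$$

This function is nonzero, since $\sum_u\psi(u)u^{a_J}=\sum_w\phi(w)w^a\ne0$. For $i\in J$ and $0\le c<k$, minimality gives

$$
\sum_u\psi(u)\,u_i^c\,g(u_{J\setminus i})=0
$$

for every monomial $g$, and hence for every function $g$. So on each $i$-fibre of its support, $\psi$ is orthogonal to all polynomials in $u_i$ of degree below $k$. If that fibre had at most $k$ members, one such polynomial would vanish at all but one of them, a contradiction. The support of $\psi$ is therefore a $k$-witness, and $|J|\le d$.

Choose a basis of $\mathbb R^W$ from these monomials. A monomial that is not heavy at $i$ restricts on each $i$-fibre $T$ of $W$ to a polynomial in $w_i$ of degree below $k$. Such functions form a space of dimension $\sum_T\min\{|T|,k\}$. Hence at least $\sum_T(|T|-k)_+$ of the $|W|$ basis monomials are heavy at $i$. Summing over $i$ counts each basis monomial at most $d$ times, which gives $e_k(W)\le d|W|$. $\square$
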